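# Decay Rate Limits for Leader-follower Consensus under Prescribed Performance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the performance funnels of a first order consensus network may shrink when only the leaders apply the prescribed performance law of Chen and Dimarogonas. All funnels share one decay rate. The rate is called attained if small initial errors remain a small fraction of the funnels, uniformly in the steady state accuracy. On every connected undirected graph, the threshold for attainment is the spectral gap of a gain dependent network on the followers. For trees we maximize this threshold over the gains in closed form, and we find a smallest leader set whose threshold exceeds a given rate in $O(n^2)$ arithmetic operations. With $k$ well placed leaders among $n$ agents, the optimal threshold on the worst connected graph is of order $k^2/n^2$. Among trees the worst case is the chain, where any larger rate forces an actual violation of sufficiently accurate funnels from arbitrarily small initial errors.

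## I. INTRODUCTION

Under the first order consensus protocol, disagreement decays at a rate given by the algebraic connectivity of the graph [2], which can be of order $1/n^2$ for $n$ agents [3]. Convergence can be accelerated by optimizing edge weights [4], [5], by making them asymmetric [6], or by letting agents discard neighbours [7]. In those works every agent may be redesigned. In a leader-follower network only the leaders may be.

Prescribed performance control (PPC) [8] confines an error to a shrinking funnel. Chen and Dimarogonas [1] applied it to the leaders alone, with one funnel on each edge. For trees they gave a matrix inequality that certifies a decay rate. They also gave the sufficient rates $2$ and $1$ for chains with two and three followers at one end, and the rate $1$ for stars, and they proposed leader selection as a further problem. Formations and graphs with cycles are treated in [9], [10], and necessary and sufficient topological conditions in [11]. The obstructions in [1], [11] come from initial errors close to the funnel boundary. The collective behaviour under shrinking funnels, when all agents use funnel coupling, is studied in [12].

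A designer, however, chooses the gains and the initial funnel widths, and can start the errors well inside the funnels. We ask which decay rates are then possible, and how much each leader adds. The contributions, for funnels with a common rate and attainment as in Definition 1, are:

i) the threshold rate for given gains on any connected graph (Theorem 1);

ii) its supremum over the gains on any tree (Theorem 2), which recovers the constants $2,1,1$ of [1] and shows that no tuning improves them;

iii) the order $k^2/n^2$ of the best threshold with $k$ leaders on the worst connected graph, and the exact worst case among trees (Theorem 3);

iv) an exact leader selection algorithm for trees (Theorem 4).

Section II sets up the problem and Section III contains the results and proofs. Section IV gives examples, and Section V lists what remains open.

## II. PRELIMINARIES AND PROBLEM STATEMENT

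### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n$ vertices, with neighbour sets $\mathcal N_i$, incidence matrix $D$ and Laplacian $L=DD^T$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for a Euclidean norm or a cardinality.

Suppose $C\subseteq\mathcal V$ induces a tree. Then $L_C$ is the Laplacian of that tree, and $\lambda_2(C)$ is its second smallest eigenvalue, with $\lambda_2(C)=\infty$ if $|C|=1$. For $v\in C$ with coordinate vector $\mathbf e_v$, put
$$\delta(C,v)=\lambda_{\min}(L_C+\mathbf e_v\mathbf e_v^T)>0,\qquad \sigma(N)=2-2\cos(\pi/N).$$
We have
$$\lambda_2(C)\ge\sigma(|C|),\qquad \delta(C,v)\ge\sigma(2|C|+1).\tag{1}$$
The first bound is Fiedler's [3]. For the second, join two copies of $C$ at $v$ through a new vertex. An eigenvector $z$ for $\delta(C,v)$ gives the Laplacian eigenvector $(z,0,-z)$ of the new tree, so the first bound applies. For a chain, the first bound is an equality if $|C|\ge2$, and the second is an equality if $v$ is an end vertex.

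### B. System Description

The vertices are divided into followers $\mathcal V_F$ and $k$ leaders $\mathcal V_L$. Unless stated otherwise, $1\le k\le n-2$. Subscripts $F$ and $L$ select the corresponding blocks of vectors and matrices. The positions $x_i\in\mathbb R$ obey
$$\dot x_F=-(Lx)_F,\qquad \dot x_L=-(Lx)_L+u,\tag{2}$$
and $\bar x=D^Tx$ is the vector of edge errors. The connected components of the subgraphs induced by $\mathcal V_F$ and $\mathcal V_L$ are called *follower components* and *leader components*.

### C. Prescribed Performance Control

Edge $e$ has the performance function $w_e\rho(t)$, where $w_e>0$ is its initial width and
$$\rho(t)=(1-\eta)e^{-lt}+\eta .$$
Here $l>0$ is the decay rate and $\eta\in(0,1)$ is the steady state accuracy. The modulated error $\hat x_e=\bar x_e/(w_e\rho)$ must stay in a bounded open interval $\mathcal D_e\ni0$. The transformation $T_e:\mathcal D_e\to\mathbb R$ is a smooth bijection with $T_e(0)=0$ and $T_e'>0$. With gains $g_e>0$, the law of [1] is
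$$u=-\rho^{-1}D_L\phi,\qquad \phi_e=g_eT_e'(\hat x_e)T_e(\hat x_e)/w_e .\tag{3}$$

We can write $\phi_e/\rho=\kappa_e\bar x_e$, where $\rho^2\kappa_e$ is a smooth positive function of $\hat x_e$. Its value at $\hat x_e=0$ is the *weight*
$$c_e=g_eT_e'(0)^2/w_e^2 .$$
The closed loop therefore has the form
$$\dot x_i=\sum_{j\in\mathcal N_i}a_{ij}(t)(x_j-x_i),\tag{4}$$
with $a_{ij}=1$ for $i\in\mathcal V_F$ and $a_{ij}=1+\kappa_{ij}$ for $i\in\mathcal V_L$. The positions stay in their initial convex hull, so
$$\|\bar x(t)\|\le n\|\bar x(0)\|.\tag{5}$$

### D. Problem Statement

For fixed $\eta$, (5) keeps small enough errors inside the funnels whatever $l$ is. The decay rate becomes meaningful when the guarantee is uniform in $\eta$. Fix $\bar\theta>0$ with $[-\bar\theta,\bar\theta]\subset\mathcal D_e$ for all $e$.

**Definition 1.** For $0<\theta\le\bar\theta$, let $r(\theta,\eta)$ be the supremum of the $r\ge0$ such that every solution of (2), (3) with $\|\bar x(0)\|\le r$ exists and satisfies $\|\hat x(t)\|\le\theta$ for all $t\ge0$. The rate $l$ is *attained* if $\inf_\eta r(\theta,\eta)>0$ for every such $\theta$.

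The Lyapunov argument of [1, Theorem 1] yields this property whenever it applies.

**Problem 1.** Find the supremum of the attained rates, first for given gains, then over the gains, and then over the placement of $k$ leaders.

## III. MAIN RESULTS

The leaders' gains grow like $\rho^{-2}$, so each leader is pushed to a weighted average of its neighbours. Accordingly, define
$$W=D\operatorname{diag}(c)D^T,\qquad H=-W_{LL}^{-1}W_{LF},\qquad A=L_{FF}+L_{FL}H .$$
The block $W_{LL}$ is positive definite. By the maximum principle, $H\ge0$, $H\mathbf 1=\mathbf 1$, and $H_{ij}>0$ whenever follower $j$ is adjacent to the leader component of $i$. Hence $A$ is the Laplacian of a strongly connected weighted digraph on the followers. For equal weights it is the Kron reduction of $L$ [13]. Its zero eigenvalue is simple. Let $\mu=\mu(c)>0$ be the least real part of its other eigenvalues.

**Theorem 1.** *Consider (2), (3) on a connected graph.*

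*(i) If $l<\mu$, then $l$ is attained. There are $r,b>0$, independent of $\eta$, such that every solution with $\|\bar x(0)\|\le r$ reaches consensus inside the funnels and satisfies $|u(t)|\le b\|\bar x(0)\|$.*

*(ii) If $l>\mu$, then $l$ is not attained. More precisely, given $\beta>0$, for every sufficiently small $\theta$ and then all sufficiently small $\eta$,*
$$\eta^{\,1-\mu/l+\beta}\le r(\theta,\eta)\le\eta^{\,1-\mu/l-\beta}.$$

*Proof.* The letter $b$ denotes positive constants that depend neither on $\eta$ nor on the solution.

*Step 1: coordinates.* Let $y$ be the class of $x_F$ modulo $\mathbf 1$, and let $\xi=x_L-Hx_F$. These are linear coordinates for $x$ modulo $\mathbf 1$, so $|y|+|\xi|$ is equivalent to $\|\bar x\|$. We have $\dot x_F=-Ax_F-L_{FL}\xi$ and $D_L\operatorname{diag}(c)\bar x=W_{LL}\xi$. Thus, while $\|\hat x\|\le\bar\theta$,
$$\dot y=-\bar Ay+\bar B\xi,\qquad \rho^2\dot\xi=-W_{LL}\xi+\zeta,\qquad|\zeta|\le b(\rho^2+\|\hat x\|)\|\bar x\|,\tag{6}$$
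where $\bar A$ and $\bar B$ are induced by $A$ and $-L_{FL}$.

Split $y=y_1+y_2$ along the invariant subspaces of $\bar A$ belonging to real parts equal to $\mu$ and larger than $\mu$. For every small enough $\epsilon>0$ there is an inner product that makes this splitting orthogonal and gives
$$\big|\langle y_1,\bar Ay_1\rangle-\mu|y_1|^2\big|\le\epsilon|y_1|^2,\qquad\langle y_2,\bar Ay_2\rangle\ge(\mu+4\epsilon)|y_2|^2 .$$
We also require $2\epsilon<\min\{\mu,|\mu-l|\}$. Choose $K>0$ with $|\bar B\xi|\le\epsilon K|\xi|$, and set
$$p_1=|y_1|,\quad p_2=|y_2|,\quad p_3=K|\xi|,\quad V=\max\{p_1,p_2,p_3\}.$$

Let $\chi=\lambda_{\min}(W_{LL})$. If $p_3=V>0$, then $\|\bar x\|\le b|\xi|$. So (6) gives $\rho^2\dot p_3\le-\chi p_3/2$ when $\rho$ and $\|\hat x\|$ are small. Hence there are $\rho_\epsilon\in(0,1)$ and $\theta_\epsilon\in(0,\bar\theta]$ such that, for $\rho\le\rho_\epsilon$, $\|\hat x\|\le\theta_\epsilon$ and $V>0$,
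$$\begin{aligned}p_1=V&\ \Longrightarrow\ |\dot p_1+\mu p_1|\le2\epsilon p_1,\\ p_i=V&\ \Longrightarrow\ \dot p_i\le-(\mu+3\epsilon)p_i\qquad(i=2,3).\end{aligned}\tag{7}$$

*Step 2: decay.* Put $\nu=\mu-2\epsilon$. Where (7) holds, $V$ decays at rate at least $\nu$. Since $\dot\rho\ge-l\rho$, the function $V\rho^{-\nu/l}$ is nonincreasing there. Using (5) while $\rho\ge\rho_\epsilon$, we get
$$\|\hat x(t)\|\le b\,\rho(t)^{\nu/l-1}\|\bar x(0)\|\tag{8}$$
for as long as $\|\hat x\|\le\theta_\epsilon$.

If the right side of (8) is always below $\theta\le\theta_\epsilon$, the solution never reaches the level $\theta$ and exists for all time. For $l<\mu$ the exponent is positive, so $l$ is attained. For $l>\mu$, the bound $\rho\ge\eta$ gives $r(\theta,\eta)\ge\theta\eta^{1-\nu/l}/b$.

*Step 3: consensus and inputs.* For fixed $\eta$, the coefficients in (4) along these solutions are bounded and at least $1$. On a fixed connected graph this implies consensus [14].

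Let $\alpha=-\dot\rho/\rho\in(0,l)$. Differentiating (3) gives
$$\dot u=\alpha u-\rho^{-2}D_L\operatorname{diag}(\tilde c)\big(D_L^Tu+(\alpha I-D^TD)\bar x\big),\qquad\tilde c_e=c_e+O(|\hat x_e|).$$
Note that $D_L\operatorname{diag}(c)D_L^T=W_{LL}$. After decreasing $\rho_\epsilon$ and $\theta_\epsilon$, we therefore have $\rho^2\frac{d}{dt}|u|\le-\frac\chi2|u|+b\|\bar x\|$ when $\rho\le\rho_\epsilon$ and $u\ne0$. When $\rho\ge\rho_\epsilon$, we have $|u|\le b\|\bar x\|$ directly. With (5), this completes (i).

*Step 4: a slow solution.* Let $l>\mu$ and $\eta<\rho_\epsilon/2$, and define $t_1$ by $e^{-lt_1}=\rho_\epsilon/2$. At time $t_1$ prescribe a state with $p_1=s>0$ and $p_2=p_3=0$.

On $[0,t_1]$ we have $\rho\ge\rho_\epsilon/2$, so $\|\dot x\|\le b\|\bar x\|$ while $\|\hat x\|\le\bar\theta$. By Gronwall's inequality, for $s$ below a bound independent of $\eta$, this state is reached from an initial state with $\|\bar x(0)\|\le bs$.

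Suppose that $\|\hat x\|\le\theta\le\theta_\epsilon$ for all time. Then (7) holds for $t\ge t_1$. At a first time when $p_2$ or $p_3$ equalled $p_1$, it would have a strictly smaller derivative than $p_1$, which is impossible. Hence $p_1=V$ and
$$p_1(t)\ge se^{-(\mu+2\epsilon)t}\qquad(t\ge t_1).$$
At $t=l^{-1}\ln(1/\eta)>t_1$ we have $\rho\le2\eta$, which forces $s\le b\theta\eta^{1-(\mu+2\epsilon)/l}$. This bound tends to zero with $\eta$. For small $\eta$ we may take $s$ equal to twice the bound, which contradicts the supposition. Therefore $r(\theta,\eta)\le b\theta\eta^{1-(\mu+2\epsilon)/l}$. Choosing $2\epsilon<\beta l$ proves (ii). ∎

The gains can produce any positive weights. So the supremum of the attained rates over all gains and widths is
$$l^*=\sup_{c>0}\mu(c).$$

**Remark 1.** Replacing $(x,w,g)$ by $(sx,sw,s^2g)$ maps solutions to solutions and preserves $c$. Thus for $l<l^*$ and any bounded set of initial errors, one choice of gains and widths gives consensus inside the funnels for every $\eta$. We make no claim on how the required widths and gain ratios grow with $n$.

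To compute $l^*$, call $c$ *balanced* if all edges at each follower $i$ have a common weight $\omega_i$. For such weights define
$$Q(x)=\sum_{e\in\mathcal E}c_e\bar x_e^2-l\sum_{i\in\mathcal V_F}\omega_ix_i^2 .$$

**Lemma 1.** *For balanced weights and $l>0$, we have $\mu>l$ if and only if $Q$ is positive definite on some hyperplane through the origin. In that case there is no two-dimensional subspace on which $Q\le0$.*

*Proof.* Let $\Omega=\operatorname{diag}(\omega_i)$. The follower rows of $W$ are those of $L$ multiplied by $\Omega$. So $\Omega A$ is the symmetric Schur complement of $W_{LL}$ in $W$, and
$$Q(x)=x_F^T\Omega(A-lI)x_F+\xi^TW_{LL}\xi .$$
The spectrum of $A$ is thus real. By Sylvester's law of inertia, the number of nonpositive eigenvalues of $Q$ equals the number of eigenvalues of $A$ that are at most $l$. ∎

The next lemma decouples the network by giving its parts weights of different orders. Let $S_0,\dots,S_J$ be an ordered partition of $\mathcal V$ into *layers*. Let $\mathcal E_j$ consist of the edges inside $S_0\cup\dots\cup S_j$ that meet $S_j$, and put
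$$Q_j(x)=\sum_{e\in\mathcal E_j}\bar x_e^2-l\sum_{i\in S_j\cap\mathcal V_F}x_i^2 .$$
We write $\mathbb R^S$ for the vectors supported on $S$.

**Lemma 2.** *Suppose that every vertex with a neighbour in a later layer is a leader. If $Q_0$ is positive definite on a hyperplane of $\mathbb R^{S_0}$, and $Q_j$ is positive definite on $\mathbb R^{S_j}$ for each $j\ge1$, then $l^*>l$.*

*Proof.* Set $c_e=\tau^j$ on $\mathcal E_j$. All edges at a follower in $S_j$ belong to $\mathcal E_j$. So $c$ is balanced and $Q=\sum_j\tau^jQ_j$. Substitute $x=\sum_j\tau^{-j/2}z_j$ with $z_j\in\mathbb R^{S_j}$. Then
$$Q(x)=\sum_jQ_j\Big(\sum_{i\le j}\tau^{(j-i)/2}z_i\Big)\longrightarrow\sum_jQ_j(z_j)\qquad(\tau\to0).$$
The limit is positive definite on a hyperplane. Hence so is $Q$ for small $\tau$, and Lemma 1 applies. ∎

For distinct follower components $C,C_0$ of a tree, put $\delta(C\to C_0)=\delta(C,v)$, where $v$ is the vertex of $C$ nearest to $C_0$.

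**Theorem 2.** *If $\mathcal G$ is a tree, then*
$$l^*=\max_{C_0}\ \min\Big\{\lambda_2(C_0),\ \min_{C\ne C_0}\delta(C\to C_0)\Big\},\tag{9}$$
*where $C_0$ and $C$ range over the follower components and an empty minimum is $\infty$.*

*Proof.* Contracting every follower component and every leader component gives a tree $\mathcal T$ in which the two kinds alternate.

*Lower bound.* Let $l$ be smaller than the right side of (9), and root $\mathcal T$ at a maximizing $C_0$. List the follower components as $C_0,C_1,\dots$ in order of depth. Let $S_j$ consist of $C_j$ and its child leader components. No follower has a neighbour in a later layer.

As coordinates on $\mathbb R^{S_j}$, take the restriction $z$ of $x$ to $C_j$ together with the errors on the edges inside $S_j$ that meet a leader. Then $Q_j$ is the sum of the squares of these errors plus
$$z^T(L_{C_0}-lI)z\quad(j=0),\qquad z^T(L_{C_j}+\mathbf e_v\mathbf e_v^T-lI)z\quad(j\ge1),$$
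where $v$ is the vertex of $C_j$ nearest to $C_0$. Lemma 2 gives $l^*>l$.

*Upper bound.* Let $0<l<\mu(c)$. The matrix $H$ ignores the weights of edges between followers. It is also unchanged when all edges meeting one leader component are rescaled by a common factor. Working outwards from a root of $\mathcal T$, we can therefore make $c$ balanced without changing $A$. Let $\omega_C$ be the common weight of the edges meeting a follower component $C$.

Extend a vector $z$ on $C$ by giving every vertex the value at its nearest vertex of $C$. The extension satisfies $Q\le\omega_Cz^T(L_C-lI)z$. By Lemma 1, $\lambda_2(C)>l$ for every $C$.

Now delete an edge that joins a follower $v\in C$ to a leader. Call the side containing $v$ a *slow branch* if $\delta(C,v)\le l$. Extend the eigenvector for $\delta(C,v)$ as above within a slow branch, and by zero outside it. This gives a nonzero vector, supported on the branch, with $Q\le0$.

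The only edge leaving a slow branch has a follower at its inner end and a leader at its outer end. So no edge can join two disjoint slow branches. Their vectors would then be $Q$-orthogonal, contrary to Lemma 1. Hence slow branches intersect pairwise.

If there is a slow branch, the Helly property of subtrees shows that the intersection of all of them is nonempty. Some edge leaves this intersection. That edge leaves one of the slow branches, so its inner end is a follower. Let $C_0$ be the component of this follower. If there is no slow branch, let $C_0$ be arbitrary.

For $C\ne C_0$, delete the edge leaving $C$ towards $C_0$. The side containing $C$ misses $C_0$, so it is not slow. Thus $\delta(C\to C_0)>l$, and the right side of (9) exceeds $l$. ∎

**Remark 2.** With two or more followers, the matrix inequality of [1, Theorem 1] can hold only if all followers are leaves attached to one leader. Its upper blocks are $D_L^TD_L$ and $\frac12(D^TD-\gamma(I-D_L^TD_L))$, so semidefiniteness forces $D^TDz=\gamma z$ on $\ker D_L$. For followers $i,j$, choose $z$ with $Dz=\mathbf e_i-\mathbf e_j$. Then $L(\mathbf e_i-\mathbf e_j)=\gamma(\mathbf e_i-\mathbf e_j)$, so $i$ and $j$ have the same neighbours apart from each other. In a tree with $n\ge3$ they are sibling leaves. Theorem 2 covers every leader placement.

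On chains the limit $l^*$ holds in a stronger sense than Definition 1.

**Proposition 1.** *Let $\mathcal G$ be the chain $1,\dots,n$. Let $s_1\ge s_2$ be the sizes of its two largest follower components, with $s_2=0$ if there is only one. Then*
$$l^*=\sigma(N),\qquad N=\max\{s_1,2s_2+1\}.$$
*For each strictly increasing initial state there is $b>0$ such that $\|\bar x(t)\|\ge be^{-l^*t}$ along (4), for all continuous leader coefficients $a_{ij}(t)\ge0$. Hence, for $l>l^*$ and given widths, no gains keep this solution inside the funnels for all time once $\eta$ is small enough.*

*Proof.* The formula follows from (9) and the equality cases of (1), with $C_0$ a largest component.

Put $z_i=x_{i+1}-x_i$ and $z_0=z_n=0$. The $z_i$ satisfy a linear system with nonnegative off-diagonal coefficients, so $z_1,\dots,z_{n-1}$ stay positive.

Suppose $N=s_1$, and let the largest component be $\{p,\dots,p+N-1\}$. Its inner edges satisfy $\dot z_i=z_{i-1}-2z_i+z_{i+1}$. Thus $Z=\sum_{j=1}^{N-1}\sin(j\pi/N)z_{p+j-1}$ satisfies $\dot Z\ge-\sigma(N)Z$.

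Otherwise, let the two largest components be $C=\{p,\dots,q\}$ and $C'=\{p',\dots,q'\}$, with $q+1<p'$. Put $\delta=\delta(C,q)$ and $\delta'=\delta(C',p')$, so that $\max\{\delta,\delta'\}=\sigma(N)$. Let $\psi,\psi'$ be the corresponding positive eigenvectors, each with sum $1$. For $X=\psi^Tx_C$ and $X'=\psi'^Tx_{C'}$ we have
$$\dot X=\delta(x_{q+1}-X)-\psi_pz_{p-1},\qquad\dot X'=-\delta'(X'-x_{p'-1})+\psi'_{q'}z_{q'} .$$
Since $X\le x_{q+1}\le x_{p'-1}\le X'$, the difference $Z=X'-X$ again satisfies $\dot Z\ge-\sigma(N)Z$.

In both cases $0<Z\le n\|\bar x\|$, which proves the bound. ∎

**Remark 3.** A chain with $s\ge2$ consecutive followers has $l^*=\sigma(s)$. The rates in [1] are $\sigma(2)=2$ and $\sigma(3)=1$. For a star led from its centre, (9) gives $l^*=1$, again the rate in [1]. The restriction to three followers in [1] concerns initial errors anywhere in the funnels. It disappears once the initial widths may be chosen.

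We now optimize the placement. Let $\Lambda(\mathcal G,k)$ be the maximum of $l^*$ over leader sets of size $k$, and put
$$N(n,k)=\min\{N\in\mathbb Z:\ N\ge2,\ N+k\lceil N/2\rceil\ge n\}.$$

**Theorem 3.** *Let $1\le k\le n-2$.*

*(i) Every connected graph on $n$ vertices satisfies $\Lambda(\mathcal G,k)>\dfrac{(k+1)^2}{80\,n^2}$.*

*(ii) Every tree on $n$ vertices satisfies $\Lambda(\mathcal G,k)\ge\sigma(N(n,k))$. Equality holds for the chain, and $\sigma(N(n,k))\le\dfrac{\pi^2(k+1)^2}{n^2}$.*

*Proof.* (i) Put $q=\lceil n/(k+1)\rceil$ and $h=1/(2q)$, and fix a vertex $o$. We remove layers one at a time from a connected vertex set $R\ni o$, starting with $R=\mathcal V$.

*Heavy sets.* For nonempty $U\subseteq R\setminus\{o\}$, let $\partial U$ be the set of vertices of $R\setminus U$ with a neighbour in $U$. It is nonempty. Call $U$ *heavy* if $|U|\ge q|\partial U|$.

Let $U^\circ$ be the complement in $R$ of the component of $o$ in $R\setminus U$. Then $U^\circ\supseteq U$, $\partial U^\circ\subseteq\partial U$, and $R\setminus U^\circ$ is connected. In particular, $U^\circ$ is heavy if $U$ is.

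*Removing a layer.* If a heavy set exists, choose a smallest heavy set $S$ with $R\setminus S$ connected. We claim that
$$|\partial U|\ge h|U|\qquad\text{for all nonempty }U\subseteq S.\tag{10}$$
Pick $v\in S$ adjacent to $R\setminus S$. The complement of $S\setminus\{v\}$ in $R$ is connected and contains $o$. So a heavy $U\subseteq S\setminus\{v\}$ would give $U^\circ\subseteq S\setminus\{v\}$, contradicting minimality.

Now take $U\subseteq S$ with $U'=U\setminus\{v\}$ nonempty. Since $U'$ is not heavy and $\partial U'\subseteq\partial U\cup\{v\}$,
$$|U|\le|U'|+1\le q|\partial U'|\le q(|\partial U|+1)\le2q|\partial U| .$$
The case $U=\{v\}$ is immediate, so (10) holds. Make the vertices of $\partial S$ leaders, replace $R$ by $R\setminus S$, and repeat.

When no heavy set remains, let $S_0=R$. Then (10) holds for all nonempty $U\subseteq S_0\setminus\{o\}$. Number the removed sets $S_1,S_2,\dots$ in reverse order of removal. Every vertex with a neighbour in a later layer is a leader. At most $\sum_{j\ge1}|S_j|/q\le(n-1)/q<k+1$ leaders have been used. Add arbitrary further leaders to reach $k$.

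*The energy of a layer.* We use the standard passage from vertex expansion to eigenvalues [15], [16]. Let $R=S_0\cup\dots\cup S_j$. Take a nonzero $x\in\mathbb R^{S_j}$, with $x_o=0$ if $j=0$. For $i\in R$ put $f_i=|x_i|$, and let $f_i^+$ be the maximum of $f$ over $i$ and its neighbours in $R$.

For $t>0$, if $U_t=\{f^2>t\}$ is nonempty, then $\{(f^+)^2>t\}=U_t\cup\partial U_t$. Integrating (10) over $t$ gives $|f^+|^2\ge(1+h)|f|^2$.

Each positive value $f_i^+-f_i$ is the increase of $f$ along an edge whose strictly lower end is $i$. Different vertices use different edges. Therefore
$$\sum_{e\in\mathcal E_j}\bar x_e^2\ge|f^+-f|^2\ge(\sqrt{1+h}-1)^2|x|^2>\frac{h^2}5|x|^2,$$
where the last step uses $h\le1/2$. Lemma 2 applies with $l=h^2/5=1/(20q^2)$. Since $q\le2n/(k+1)$, part (i) follows.

(ii) Let $N=N(n,k)$ and root the tree. While more than $N$ vertices remain, take a deepest vertex whose remaining subtree has at least $\lceil N/2\rceil$ vertices. Make it a leader and delete that subtree. This ends after at most $k$ steps.

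Now every follower component has at most $N$ vertices, and at most one has more than $(N-1)/2$. Adding leaders preserves this property, so we may assume there are exactly $k$. Take $C_0$ in (9) to be a largest component. Then (1) gives $l^*\ge\sigma(N)$.

On the chain, any placement has $l^*=\sigma(N')$, with $N'\ge2$ as in Proposition 1. There are at most $k+1$ follower components, so
$$n\le k+N'+k\lfloor(N'-1)/2\rfloor=N'+k\lceil N'/2\rceil .$$
Hence $N'\ge N$, which proves equality. Finally, $N\ge n/(k+1)$ and $\sigma(N)\le\pi^2/N^2$. ∎

On a given tree the leaders can be selected optimally. In the next theorem we read $l^*$ as the right side of (9), which is defined for every leader set other than $\mathcal V$. The proof combines leaf elimination [17], the branch argument used to locate Fiedler vectors [18], and greedy tree partitioning [19].

**Theorem 4.** *Given a tree on $n\ge2$ vertices and $l>0$, a smallest leader set with $l^*>l$ can be found with $O(n^2)$ arithmetic operations and comparisons.*

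*Proof.* Take an oriented edge $(v,v')$. Delete it and root the two halves at $v$ and $v'$. Given a leader set, compute from the leaves upwards
$$d_i=1-l-\sum_{j\text{ child of }i}m_j,$$
where $m_j=0$ for a leader and $m_j=1/d_j-1$ for a follower. Call the leader set *admissible* for $(v,v')$ if:

- $v$ is a follower;
- $d_i>0$ for all followers $i\ne v,v'$;
- either $v'$ is a leader, or $P=\begin{bmatrix}d_v&-1\\-1&d_{v'}\end{bmatrix}$ is not negative semidefinite.

For an admissible set, all $m_j\ge0$ by induction.

*We first show that $l^*>l$ exactly when the set is admissible for some oriented edge.* Let $C_0$ be the follower component of $v$. On another component $C$, with top vertex $i$, the numbers $d_j$ are the pivots of Gaussian elimination for $L_C+\mathbf e_i\mathbf e_i^T-lI$. They are all positive exactly when $\delta(C\to C_0)>l$.

On $C_0\setminus\{v,v'\}$ they are the pivots for $M=L_{C_0}-lI$. The remaining Schur complement is $P$ if $v'$ is a follower, and a scalar otherwise. So admissibility implies that $M$ has at most one nonpositive eigenvalue, and hence that $l^*>l$.

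Conversely, let $l^*>l$ and let $C_0$ be a maximizer in (9). If $C_0=\{v\}$, any neighbour $v'$ will do. Otherwise $M$ has just one nonpositive eigenvalue. So for each $i\in C_0$, it fails to be positive definite on at most one component of $C_0\setminus\{i\}$. Let $i$ point to its neighbour in that component, or to any neighbour in $C_0$ if there is no such component.

A tree has more vertices than edges, so two vertices $v,v'$ point to each other. Then $M$ is positive definite on $C_0\setminus\{v,v'\}$, and $P$ has a positive eigenvalue. The set is admissible for $(v,v')$.

*The greedy rule.* Fix $(v,v')$ and process the other vertices from the leaves upwards, making $i$ a leader exactly when $d_i\le0$. At the end, make $v'$ a leader if $P$ is negative semidefinite. The result is admissible and costs $O(n)$ operations.

Compare it with any set $\mathcal A$ admissible for $(v,v')$. We claim that in the subtree of each $i\ne v,v'$, the greedy set has at most as many leaders as $\mathcal A$, and that in case of equality its $m_i$ is no larger. We argue by induction.

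Suppose that $i\in\mathcal A$, or that the greedy set has fewer leaders strictly below $i$. If the greedy rule selects $i$, its count is no larger and $m_i=0$. If not, its count is smaller.

In the remaining case, $i\notin\mathcal A$ and the counts agree in every child subtree. The greedy $d_i$ is then at least that of $\mathcal A$, which is positive. So $i$ is not selected and $m_i$ is no larger. This proves the claim.

If the greedy set has fewer than $|\mathcal A|$ leaders before its last step, it ends with at most $|\mathcal A|$. Otherwise $v'\notin\mathcal A$ and the counts agree in all child subtrees of $v$ and $v'$. Then the greedy $d_v$ and $d_{v'}$ are at least those of $\mathcal A$, and no leader is added. Running the rule on all $2(n-1)$ oriented edges and keeping the smallest output proves the theorem. ∎

## IV. EXAMPLES

Both examples are computed analytically. They use $T_e(s)=\ln\frac{1+s}{1-s}$.

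**A stricter specification can be easier to meet.** Take the chain of five agents with leaders $\{2,4\}$ and unit gains. Give the two outer edges width $1$ and the two inner edges width $w\le1$. With $h=1/(1+w^2)$,
$$A=\begin{bmatrix}h&-h&0\\h-1&2-2h&h-1\\0&-h&h\end{bmatrix},$$
whose eigenvalues are $0$, $h$ and $2-h$. Let $l=3/4$. For $w=1/2$ we have $\mu=4/5$, and the rate is attained.

The wider funnels with $w=1$ are actually violated. Start from $s(-2,-1,0,1,2)$ with any $s\in(0,1)$. The positions stay ordered, and $x_3\equiv0$ by symmetry. Whenever $x_4=x_5/2$, the two edge errors at leader $4$ are equal, so $\dot x_4=0>\dot x_5$. Hence $x_4\ge x_5/2$ throughout, and $x_5(t)\ge2se^{-t/2}$. The funnels require $x_5<2\rho$, which fails for small $\eta$.

**The value of tuning.** Take a chain of $99$ agents with $9$ leaders. With equal gains and widths, $A$ is the Laplacian of a chain on $90$ vertices with weights at most $1$. Every placement then has $\mu\le\sigma(90)\approx0.00122$.

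Since $N(99,9)=18$, the optimum over gains and placements is $\sigma(18)\approx0.0304$, about $25$ times larger. An optimal placement leaves one run of $18$ followers and nine runs of $8$. In the weights of Lemma 2, each leader favours the edge that points towards the long run.

## V. CONCLUSIONS

For funnels with a common decay rate, the threshold for attainment under the law of [1] is the spectral gap of a reduced follower network. We have optimized it exactly on trees, over both gains and leader sets. With $k$ optimally placed leaders, its worst case over connected graphs is of order $k^2/n^2$.

Several questions remain. Theorem 1 does not decide the critical rate $l=\mu$. Above $l^*$, Proposition 1 proves an actual funnel violation on chains, while on general trees we have shown only that the rate is not attained. For graphs with cycles we have no formula for $l^*$, and we do not know whether the chain is exactly the worst connected graph.

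## REFERENCES

[1] F. Chen and D. V. Dimarogonas. Consensus control for leader-follower multi-agent systems under prescribed performance guarantees. arXiv:1904.12771, 2019.

[2] R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automatic Control*, 49(9), 2004.

[3] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.*, 23, 1973.

[4] L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. *Systems & Control Letters*, 53, 2004.

[5] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

[6] H. Hao and P. Barooah. Improving convergence rate of distributed consensus through asymmetric weights. arXiv:1203.2717.

[7] H. Shao, L. Pan, M. Mesbahi, Y. Xi, and D. Li. Distributed neighbor selection in multi-agent networks. arXiv:2107.12022.

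[8] C. P. Bechlioulis and G. A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Trans. Automatic Control*, 53(9), 2008.

[9] F. Chen and D. V. Dimarogonas. Leader-follower formation control with prescribed performance guarantees. *IEEE Trans. Control of Network Systems*, 8(1), 2021.

[10] F. Chen and D. V. Dimarogonas. Further results on leader-follower multi-agent formation control with prescribed performance guarantees. *IEEE Conf. Decision and Control*, 2020.

[11] F. Chen and D. V. Dimarogonas. On topological conditions for enabling transient control in leader-follower networks. arXiv:2312.03246.

[12] J. G. Lee, S. Trenn, and H. Shim. Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling. arXiv:2012.14580.

[13] F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits and Systems I*, 60(1), 2013.

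[14] L. Moreau. Stability of continuous-time distributed consensus algorithms. *IEEE Conf. Decision and Control*, 2004.

[15] N. Alon. Eigenvalues and expanders. *Combinatorica*, 6, 1986.

[16] S. Bobkov, C. Houdré, and P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. *Combinatorica*, 20, 2000.

[17] D. P. Jacobs and V. Trevisan. Locating the eigenvalues of trees. *Linear Algebra Appl.*, 434, 2011.

[18] S. Kirkland, M. Neumann, and B. L. Shader. Characteristic vertices of weighted trees via Perron values. *Linear and Multilinear Algebra*, 40, 1996.

[19] S. Kundu and J. Misra. A linear tree partitioning algorithm. *SIAM J. Computing*, 6(1), 1977.
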